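\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{url}
\usepackage[hidelinks]{hyperref}
\usepackage[small]{caption}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Rs}{\mathcal{R}^s_F}
\newcommand{\Rh}{\mathcal{R}^h_F}
\newcommand{\R}{\mathcal{R}^*_F}
\newcommand{\BF}{\mathcal{B}_F}
\newcommand{\PF}{\mathcal{P}_F}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\hatv}{\widehat{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\moc}{M_{oc}}
\newcommand{\mpi}{M_{pi}}

\title{Tight revenue guarantees for selling an item\\ to strategic bidders and profiled agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks
\begin{document}

\maketitle

\begin{abstract}
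A seller has one item and two potential buyers with independent valuations from the same distribution. One buyer bids. For the other, the seller holds only a prediction of her valuation, which may be wrong. Revenue is measured against the optimum under a correct prediction. For monotone hazard rate (MHR) distributions, Caragiannis and Kalantzis (2025) showed that the optimal-consistency mechanism has robustness between $4.291$ and $10.873$, that the best prediction-ignoring mechanism has robustness between $1.902$ and $2.575$, and asked for the exact values. We prove that they are $2e\approx 5.437$ and $\frac{e+1/2}{1+e^{-1/e}}\approx 1.902$. The second value is optimal among all mechanisms, including randomized ones. More generally, we determine the robustness of both mechanisms for any number of bidders and profiled agents. We also obtain exact answers for $\lambda$-regular distributions, which interpolate between MHR and regular ones; for the second mechanism, this extension assumes a single bidder. Finally, for two agents with MHR valuations, we show that the best robustness compatible with consistency $1+\eps$ is $2e-\Theta(\eps^{1/3})$.
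\end{abstract}

\section{Introduction}\label{sec:intro}

A seller can find out what an item is worth to a buyer by asking for a bid, or she can estimate it from data and quote a price. Both options are costly. A bidder reveals her valuation only if she keeps part of the surplus. An estimate allows the seller to claim the whole surplus when it is accurate, but loses the sale when it is even slightly too high.

\citet{CK25} introduced a model in which the seller has to weigh these two costs against each other. Two agents draw their valuations independently from a known distribution. The {\em strategic bidder} takes part in a truthful mechanism. The {\em profiled agent} only responds to a take-it-or-leave-it offer, and the seller is given a {\em prediction} of her valuation. The benchmark is the highest expected revenue that is possible when the prediction is correct. The {\em consistency} of a mechanism is the factor by which it falls short of the benchmark under a correct prediction, and its {\em robustness} is the corresponding factor under the least favorable prediction.

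Two mechanisms stand out in this model. Mechanism $\moc$ trusts the prediction and has consistency $1$. Mechanism $\mpi$ maximizes revenue without looking at the prediction. For monotone hazard rate (MHR) distributions, \citet{CK25} proved that their robustness is at most $4e\approx 10.873$ and $\frac{4e+2}{5}\approx 2.575$, respectively. The exponential distribution gave them lower bounds of $4.291$ and $1.902$. They left open both gaps, as well as the extension to more agents.

We close both gaps. The robustness of $\moc$ is exactly $2e\approx 5.437$, so neither of the earlier bounds is tight, and no mechanism with consistency $1$ does better (Theorem~\ref{thm:oc}). The robustness of $\mpi$ is exactly
\[
\frac{e+1/2}{1+e^{-1/e}}\approx 1.902,
\]
and no mechanism at all does better (Theorem~\ref{thm:two}). Both results extend, again with exact values, to $n$ strategic bidders and $m$ profiled agents for all $n,m\geq 1$ (Theorems~\ref{thm:oc} and~\ref{thm:many}); see Table~\ref{tab:results}. The worst case for $\mpi$ is always the exponential distribution. For $\moc$, it is approached by shifting the exponential distribution far from the origin.

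\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
 & Earlier bounds & \multicolumn{5}{c}{Exact values (this paper)}\\
\cmidrule(lr){2-2}\cmidrule(lr){3-7}
$(n,m)$ & $(1,1)$ & $(1,1)$ & $(2,1)$ & $(3,1)$ & $(1,2)$ & $(2,2)$\\
\midrule
$\moc$ & $[4.291,\,10.873]$ & $5.437$ & $3.098$ & $2.331$ & $8.155$ & $4.490$\\
$\mpi$ & $[1.902,\,2.575]$ & $1.902$ & $1.593$ & $1.431$ & $2.607$ & $2.053$\\
\bottomrule
\end{tabular}
\caption{Robustness over MHR distributions with $n$ strategic bidders and $m$ profiled agents, rounded to three decimals. The earlier bounds are from \citet{CK25}.}
\label{tab:results}
\end{table}

\citet{CK25} also showed that no finite robustness is possible over all regular distributions. We describe what happens in between, using the classes of $\lambda$-regular distributions, where $\lambda=0$ means MHR and $\lambda=1$ means regular. For every $\lambda\in[0,1)$, we find the exact robustness of $\moc$, and that of $\mpi$ when there is one bidder (Theorems~\ref{thm:oc} and~\ref{thm:lambda}). With two agents, the former is $2(1-\lambda)^{-1/\lambda}$ and the latter is asymptotic to $\frac{1}{2(1-\lambda)}$ as $\lambda\to 1$.

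Our last result concerns mechanisms that almost trust the prediction. Randomizing between $\moc$ and $\mpi$ gives consistency $1+\eps$ and a robustness guarantee of $2e-\Theta(\eps)$. We show that a much larger gain is possible, and that its exact order is $\eps^{1/3}$ (Theorem~\ref{thm:tradeoff}).

The earlier analysis compares each revenue term separately with the mean valuation, and these comparisons are not tight for the same distribution. We instead write a valuation as a concave function of a fixed reference variable, and compare revenue and benchmark directly. For $\moc$, this leads to a correlation inequality. For $\mpi$, we use a proxy mechanism whose prices are fixed quantiles of the distribution. Its revenue is linear in the concave function, whereas the benchmark is sublinear, so it is enough to examine a one-parameter family of truncations.

After reviewing earlier work, we set up the model in Section~\ref{sec:prelim} and the change of variables in Section~\ref{sec:warmup}. Section~\ref{sec:oc} deals with $\moc$. Sections~\ref{sec:pi} and~\ref{sec:many} deal with $\mpi$, for one and for many bidders. The trade-off is proved in Section~\ref{sec:tradeoff}, and Section~\ref{sec:open} lists what remains open.

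\paragraph{Related work.}
The bounds of \citet{CK25} are, to our knowledge, the best available for this model. We take from that paper the benchmark, the two mechanisms, the idea of analyzing $\mpi$ through a proxy, and a cyclic construction of incorrect predictions. Their proofs rely on revenue-to-welfare inequalities of \citet{DRY10}.

Consistency and robustness come from the study of learning-augmented algorithms \citep{LV21} and were brought to mechanism design by \citet{ABGOT22} and \citet{XL22}. Trade-offs between them for auction revenue appear in \citet{CK24} and \citet{SSPS26}. Two Bayesian models are closer to ours. \citet{LMM25} design auctions when a signal is wrong with a known probability. \citet{TTW26} find the consistency-robustness frontier for a single buyer who knows whether the seller's private signal is accurate. Their benchmarks and information structures differ from the ones considered here.

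The $\lambda$-regular distributions of \citet{SS19} coincide with the $(1-\lambda)$-strongly regular distributions of \citet{CR14}. Viewing them as concave transforms of an exponential or Pareto variable, and combining this with a sign-change argument, is a method from reliability theory \citep{BP75}. It has been applied to auctions and pricing by \citet{SS19} and \citet{KLN26}. Truncated exponentials appear as extremal MHR distributions in \citet{AGM09}, and \citet{KY13} use Chebyshev's integral inequality to compare revenue with welfare.

\section{Preliminaries}\label{sec:prelim}

There are $n\geq 1$ strategic bidders and $m\geq 1$ profiled agents. Their valuations are drawn independently from a known distribution $F$, whose support is an interval in $[0,\infty)$ and whose density $f$ is positive in the interior of the support. For $\lambda\in[0,1)$, the distribution is {\em $\lambda$-regular} if $f/(1-F)^{1+\lambda}$ is non-decreasing on the support. The case $\lambda=0$ is the MHR condition. The virtual valuation $\phi(v)=v-\frac{1-F(v)}{f(v)}$ of a $\lambda$-regular distribution is strictly increasing \citep{SS19}.

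A profiled agent with valuation $v$ comes with a prediction $\hatv$, which also has distribution $F$. The joint law of $(v,\hatv)$ is otherwise arbitrary and is unknown to the seller. These pairs are independent of each other and of the bidders' valuations. The predictions are {\em correct} if $\hatv=v$ for every profiled agent.

A mechanism observes the bids, which lie in the support of $F$, and the predictions. It then sells the item to a bidder, or offers it at some price to one profiled agent, or keeps it. An offer is accepted when the price is at most the agent's valuation; otherwise the item stays unsold. Mechanisms must be truthful and individually rational for the bidders. For $n=m=1$, this is the model of \citet{CK25}. All mechanisms we construct are deterministic, and our lower bounds allow randomization.

We use two facts from \citet{Mye81}. First, the expected payment of a bidder is at most the expectation of her virtual valuation multiplied by the indicator that she wins. Second, a deterministic allocation rule that is monotone in each bid is truthful when the winner pays her critical bid, and then the first fact holds with equality.

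Let $\Phi$ be the highest virtual valuation of a bidder, $Y$ the highest prediction, and $\R=\max_p p(1-F(p))$. Mechanism $\moc$ sells to the highest bidder if $\Phi\geq Y$, and otherwise offers the price $Y$ to the agent with the highest prediction. Mechanism $\mpi$ sells to the highest bidder if $\Phi\geq \R$, and otherwise offers the price that attains $\R$ to the first profiled agent. In both, a winning bidder pays her critical bid. Define
\begin{align*}
\Rs&=\E[\Phi\cdot\one\{\Phi\geq Y\}], & \Rh&=\E[Y\cdot\one\{\Phi<Y\}],\\
\BF&=\Rs+\Rh=\E[\max\{\Phi,Y\}], & \PF&=\E[\max\{\Phi,\R\}].
\end{align*}
The benchmark is $\BF$. The {\em consistency} of a mechanism on $F$ is $\BF$ divided by its expected revenue under correct predictions. Its {\em robustness} on $F$ is $\BF$ divided by the infimum of its expected revenue over all joint laws of valuations and predictions. For a class of distributions, we take the supremum over $F$.

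For $\eta\in(0,1]$, call the predictions {\em $\eta$-shifted} if every profiled agent has $F(v)=F(\hatv)-\eta$ when $F(\hatv)\geq\eta$, and $F(v)=F(\hatv)-\eta+1$ otherwise. This is the quantile version of an example that \citet{CK25} give for the uniform distribution.

\begin{lemma}\label{lem:basic}
Let $F$ be $\lambda$-regular.
\begin{enumerate}
\item[(a)] Mechanism $\moc$ has consistency $1$ and robustness $\BF/\Rs$ on $F$. No mechanism with consistency $1$ has smaller robustness on $F$.
\item[(b)] Mechanism $\mpi$ has robustness $\BF/\PF$ on $F$. No mechanism has smaller robustness on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under correct predictions, an offer yields at most $Y$ and a winning bidder has virtual valuation at most $\Phi$. Hence, no mechanism earns more than $\BF$, and $\moc$ earns exactly $\BF$. Ties have probability zero, so a mechanism that earns $\BF$ almost surely picks the same winning bidder, or makes the same offer, as $\moc$. The joint law of bids and predictions is always the same. Thus, such a mechanism always collects at most $\Rs$ from the bidders, and $\moc$ collects exactly $\Rs$. Under $\eta$-shifted predictions, the offer is accepted only if $F(Y)<\eta$. It then contributes at most $\eta F^{-1}(\eta)$, which vanishes as $\eta\to0$. This proves (a).

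Mechanism $\mpi$ earns $\PF$ whatever the predictions are. If predictions are independent of valuations, any offer has conditional expected revenue at most $\R$, so no mechanism earns more than $\PF$. This proves (b).
\end{proof}

\section{Analysis warm-up}\label{sec:warmup}

Fix $\lambda\in[0,1)$. The {\em reference distribution} on $[0,\infty)$ has tail probability $s$ and virtual valuation $\psi$, where
\[
s(x)=(1+\lambda x)^{-1/\lambda}\qquad\text{and}\qquad \psi(x)=x-(1+\lambda x).
\]
Also let $\theta=(1-\lambda)^{1/\lambda}$. For $\lambda=0$, these mean $s(x)=e^{-x}$, $\psi(x)=x-1$, and $\theta=1/e$. Direct calculation gives, for $x\geq 0$,
\begin{align}\label{eq:reference}
s(\psi^{-1}(x))=\theta\cdot s(x)\qquad\text{and}\qquad \int_x^\infty s(y)\ud y=\frac{(1+\lambda x)\,s(x)}{1-\lambda}.
\end{align}
For $a\geq0$, we write $F_a$ for the reference distribution shifted to the right by $a$. It is $\lambda$-regular.

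Given $F$, let $g(x)=F^{-1}(1-s(x))$, with $g(0)$ the left endpoint of the support. The function $g$ maps a reference variable to a variable with distribution $F$. Its concavity is well known \citep{SS19}. For $\lambda=0$, the last inequality in the next lemma restates Lemma~2 of \citet{CK25}.

\begin{lemma}\label{lem:concave}
If $F$ is $\lambda$-regular, then $g$ is non-negative, increasing, and concave. For almost all $x$, we have $\phi(g(x))=g(x)-(1+\lambda x)g'(x)$ and, if $\psi(x)\geq0$, also $\phi(g(x))\geq g(\psi(x))$.
\end{lemma}

\begin{proof}
The inverse of $g$ is $v\mapsto s^{-1}(1-F(v))$. Its derivative is $f/(1-F)^{1+\lambda}$, so it is increasing and convex, and $g$ is increasing and concave. Since $s(x)^{-\lambda}=1+\lambda x$, the same formula gives $(1+\lambda x)g'(x)=\frac{1-F(g(x))}{f(g(x))}$. Finally, $g$ lies below its tangent at $x$, so $g(\psi(x))\leq g(x)-(1+\lambda x)g'(x)$.
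\end{proof}

From now on, $g'$ denotes the right derivative. Write the bidders' valuations as $g(X_1),\dots,g(X_n)$ and the predictions as $g(W_1),\dots,g(W_m)$, where all $X_i$ and $W_j$ are independent reference variables. Define
\[
X=\max_i X_i,\qquad W=\max_j W_j,\qquad Z=\psi(X),\qquad U=\max\{Z,W\}.
\]
Then $\Phi=\phi(g(X))$ and $Y=g(W)$. All expectations below are finite because $g$ grows at most linearly. By (\ref{eq:reference}), for $x\geq0$,
\begin{align}\label{eq:cdfs}
\Pr[Z\leq x]=(1-\theta s(x))^n\qquad\text{and}\qquad\Pr[W\leq x]=(1-s(x))^m.
\end{align}
Let $D$ be the event $Z\geq W$. As $s(W)$ is the minimum of $m$ uniform variables, the probability of $D$ is
\begin{align}\label{eq:gamma}
\gamma=\int_0^1\left(1-(1-\theta u)^n\right)\cdot m(1-u)^{m-1}\ud u.
\end{align}
The event $D$ becomes more likely as $U$ grows, which gives the following inequality.

\begin{lemma}\label{lem:correlation}
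$\E[g(U)\cdot\one_D]\geq\gamma\cdot\E[g(U)]$.
\end{lemma}

\begin{proof}
Let $G_Z$ and $G_W$ be the distribution functions in (\ref{eq:cdfs}). Given $U=x>0$, the odds in favor of $D$ are
\[
\frac{G_Z'(x)\,G_W(x)}{G_Z(x)\,G_W'(x)}=\frac{n\theta}{m}\cdot\frac{1-s(x)}{1-\theta s(x)}.
\]
This increases with $x$ because $\theta<1$. So $\Pr[D\mid U]$ and $g(U)$ are both non-decreasing functions of $U$. By Chebyshev's integral inequality, their covariance is non-negative.
\end{proof}

\section{The optimal-consistency mechanism}\label{sec:oc}

The two parts of the benchmark can be compared with the same random variable $g(U)$, one from below and one from above.

\begin{lemma}\label{lem:split}
Let $F$ be $\lambda$-regular. On the event $D$, almost surely $\Phi\geq g(U)\geq Y$. Moreover,
\[
\Rs\geq\E[g(U)\cdot\one_D]\qquad\text{and}\qquad\Rh\leq\E[g(U)\cdot(1-\one_D)].
\]
\end{lemma}

\begin{proof}
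On $D$ we have $U=Z\geq W\geq0$, and Lemma~\ref{lem:concave} gives $\Phi\geq g(Z)\geq g(W)=Y$. The bound on $\Rs$ follows because $\Phi$ is non-negative whenever $\Phi\geq Y$. The event $\Phi<Y$ can occur only outside $D$, where $Y=g(U)$. This gives the bound on $\Rh$.
\end{proof}

\begin{theorem}\label{thm:oc}
For all $n,m\geq1$ and $\lambda\in[0,1)$, the robustness of $\moc$ over $\lambda$-regular distributions is exactly $1/\gamma$, with $\gamma$ given by (\ref{eq:gamma}). No mechanism with consistency $1$ has smaller robustness. For one bidder, this value is $(m+1)/\theta$. In particular, it is $2e\approx5.437$ for one bidder and one profiled agent with MHR valuations.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:correlation} and~\ref{lem:split} give $\Rs\geq\gamma\E[g(U)]$ and $\Rh\leq(1-\gamma)\E[g(U)]$. Hence, $\BF/\Rs=1+\Rh/\Rs\leq1/\gamma$. For $F=F_a$, we have $\Phi=a+Z$ and $Y=a+W$, so
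\[
\frac{\BF}{\Rs}=\frac{a+\E[U]}{\gamma a+\E[U\cdot\one_D]},
\]
which tends to $1/\gamma$ as $a\to\infty$. Lemma~\ref{lem:basic}(a) now proves the first two claims. For $n=1$, the integral (\ref{eq:gamma}) equals $\theta/(m+1)$.
\end{proof}

\section{Achieving optimal robustness}\label{sec:pi}

We turn to $\mpi$. For $0\leq t\leq\tau$, the proxy mechanism $M_{t,\tau}$ runs a second-price auction with reserve $g(\tau)$ among the bidders. If no bid meets the reserve, it offers the price $g(t)$ to the first profiled agent. It sells to a bidder and to the profiled agent with probabilities
\[
\alpha=1-(1-s(\tau))^n\qquad\text{and}\qquad\beta=(1-s(\tau))^n\cdot s(t),
\]
respectively. Let $p_0(x)$, $p_1(x)$, and $p_2(x)$ be the probabilities that none, exactly one, and at least two of $X_1,\dots,X_n$ exceed $x$. The proxy ignores the predictions, so Lemma~\ref{lem:basic}(b) shows that its revenue is at most $\PF$. That is,
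\begin{align}\label{eq:proxy}
\PF\geq\alpha\cdot g(\tau)+\beta\cdot g(t)+\int_\tau^\infty g'(x)\,p_2(x)\ud x.
\end{align}

We will compare this bound with the benchmark on the truncations $x\mapsto\min\{x,T\}$. For $T\in[0,\infty]$, let $\psi_T(x)$ equal $\psi(x)$ if $x<T$ and $T$ otherwise, and define
\begin{align*}
b(T)&=\E\left[\max\{\psi_T(X),\min\{W,T\}\}\right],\\
\ell(T)&=\alpha\cdot\min\{\tau,T\}+\beta\cdot\min\{t,T\}+\int_\tau^{\max\{\tau,T\}}p_2(x)\ud x.
\end{align*}
Both functions are continuous on $[0,\infty]$ by dominated convergence. For a target ratio $\rho$, let $\Delta(T)=\rho\,\ell(T)-b(T)$.

\begin{lemma}\label{lem:reduction}
Suppose that $\rho(\alpha+\beta)\geq1$. Then $\Delta\geq0$ on $[0,t]$. If also $\Delta\geq0$ on $[t,\infty]$, then $\BF\leq\rho\cdot\PF$ for every $\lambda$-regular $F$.
\end{lemma}

\begin{proof}
For $T\leq t$, we have $\rho\,\ell(T)=\rho(\alpha+\beta)T\geq T\geq b(T)$.

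Since $g'$ is non-negative and non-increasing, there is a non-negative measure $\mu$ on $(0,\infty]$ with $\mu((x,\infty])=g'(x)$ for all $x>0$. Integrating $g'$ and using Lemma~\ref{lem:concave}, we get
\[
g(x)=g(0)+\int\min\{x,T\}\ud\mu(T)\qquad\text{and}\qquad\phi(g(x))=g(0)+\int\psi_T(x)\ud\mu(T),
\]
the latter for almost all $x$. The maximum of two integrals is at most the integral of the maximum. Therefore,
\[
\BF\leq g(0)+\int b(T)\ud\mu(T)\leq\rho\cdot\left((\alpha+\beta)\,g(0)+\int\ell(T)\ud\mu(T)\right).
\]
By Tonelli's theorem, the expression in parentheses is the right-hand side of (\ref{eq:proxy}).
\end{proof}

\begin{lemma}\label{lem:derivative}
For $0<T<\infty$,
\begin{align}
b(T)&=T-\int_0^T\Pr\left[X\leq\min\{T,\psi^{-1}(x)\}\right]\cdot\Pr[W\leq x]\ud x,\label{eq:b}\\
b'(T)&=p_2(T)+p_1(T)\int_0^1\Pr[W>T-(1+\lambda T)y]\ud y+p_0(T)\Pr[W>T].\label{eq:bprime}
\end{align}
In particular, $s(T)\leq b'(T)\leq1$.
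\end{lemma}

\begin{proof}
The maximum in the definition of $b(T)$ lies in $[0,T]$. For $0\leq x<T$, it is at most $x$ exactly when $X<T$, $\psi(X)\leq x$, and $W\leq x$. This gives (\ref{eq:b}). The minimum in (\ref{eq:b}) equals $T$ when $x\geq\psi(T)$. Also, $\Pr[X\leq T]=p_0(T)$ has derivative $p_1(T)/(1+\lambda T)$, and $\Pr[W\leq x]=0$ for $x<0$. Hence,
\[
b'(T)=1-p_0(T)\Pr[W\leq T]-\frac{p_1(T)}{1+\lambda T}\int_{\psi(T)}^T\Pr[W\leq x]\ud x.
\]
Since $T-\psi(T)=1+\lambda T$ and $p_0+p_1+p_2=1$, this is (\ref{eq:bprime}). It expresses $b'(T)$ as an average of numbers between $\Pr[W>T]\geq s(T)$ and $1$.
\end{proof}

With one bidder and suitably related prices, only the truncation $T=\infty$ has to be checked.

\begin{lemma}\label{lem:one}
Let $n=1$ and $\tau=t+\int_t^\infty s(x)\ud x$. If $\rho(\alpha+\beta)\geq1$ and $\Delta(\infty)\geq0$, then $\BF\leq\rho\cdot\PF$ for every $\lambda$-regular $F$.
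\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to show $\Delta(T)\geq0$ for $T\geq t$. Here $p_2=0$, so $\ell$ has slope $\alpha$ on $[t,\tau]$ and is constant afterwards. As $b$ is increasing, $\Delta(T)\geq\Delta(\infty)\geq0$ for $T\geq\tau$.

Let $T\in[t,\tau]$. If $\rho\alpha\geq1$, then $b'\leq1$ implies $\Delta(T)\geq\Delta(t)\geq0$. If $\rho\alpha<1$, then $b'\geq s$ and the choice of $\tau$ imply
\begin{align*}
\Delta(T)-\Delta(\infty)&=\int_T^\infty b'(x)\ud x-\rho\alpha(\tau-T)\\
&\geq\int_T^\infty s(x)\ud x-(\tau-T)=\int_t^T(1-s(x))\ud x\geq0.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:two}
For one strategic bidder and one profiled agent, the robustness of $\mpi$ over MHR distributions is exactly $\frac{e+1/2}{1+e^{-1/e}}\approx1.902$. No mechanism has smaller robustness.
\end{theorem}

\begin{proof}
Take $\lambda=0$, $t=1$, and $\tau=1+1/e$, which are related as in Lemma~\ref{lem:one}. With $q=e^{-\tau}\approx0.25465$, we have $\alpha=q$, $\beta=(1-q)/e$, and $\ell(\infty)=q+1/e$. By (\ref{eq:cdfs}), $b(\infty)=\E[U]=1+\frac1{2e}$. The claimed value is $\rho=b(\infty)/\ell(\infty)$, for which $\Delta(\infty)=0$. Furthermore, $\rho(\alpha+\beta)>1.9\cdot0.528>1$. Lemma~\ref{lem:one} gives $\BF\leq\rho\cdot\PF$ for every MHR distribution. For the exponential distribution, $\BF=b(\infty)$ and $\PF=\ell(\infty)$. The theorem follows from Lemma~\ref{lem:basic}(b).
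\end{proof}

For $\lambda>0$, the worst case need not be the reference distribution, but it is one of its shifts.

\begin{theorem}\label{thm:lambda}
Let $n=1$, $m\geq1$, and $\lambda\in[0,1)$. For $a\in[0,1]$, define
\[
t_a=\frac{1-a}{1-\lambda},\qquad\tau_a=t_a+\frac{s(t_a)^{1-\lambda}}{1-\lambda},\qquad P(a)=s(t_a)^{1-\lambda}+s(\tau_a)^{1-\lambda}.
\]
The robustness of $\mpi$ over $\lambda$-regular distributions is exactly
\[
\rho=\max_{a\in[0,1]}\frac{a+b(\infty)}{P(a)},\qquad\text{where}\qquad b(\infty)=\int_0^\infty\left(1-(1-\theta s(x))(1-s(x))^m\right)\ud x.
\]
No mechanism has smaller robustness.
\end{theorem}

\begin{proof}
Consider $F=F_a$. The virtual valuation of $a+x$ is $a+\psi(x)$. It vanishes at $x=t_a$, so $\R=(a+t_a)s(t_a)=(1+\lambda t_a)s(t_a)=s(t_a)^{1-\lambda}$. It equals $\R$ at $x=\tau_a$. Thus, $\mpi$ coincides with $M_{t_a,\tau_a}$ on $F_a$, and
\[
\PF=\R+(a+\tau_a-\R)\,s(\tau_a)=\R+(1+\lambda\tau_a)\,s(\tau_a)=P(a).
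\]
Since $\BF=a+b(\infty)$, Lemma~\ref{lem:basic}(b) shows that no mechanism has robustness below $\rho$.

Let $\alpha_a$, $\beta_a$, and $\ell_a$ be the quantities associated with $M_{t_a,\tau_a}$. Applying (\ref{eq:proxy}) to $F_c$ gives $P(c)\geq c(\alpha_a+\beta_a)+\ell_a(\infty)$ for all $c\in[0,1]$, with equality at $c=a$. The function $P$ is continuously differentiable. Hence, $P'(a)=\alpha_a+\beta_a$ on $(0,1)$ and, by continuity, on $[0,1]$.

Now let $a$ attain the maximum that defines $\rho$. The function $c\mapsto\rho P(c)-c-b(\infty)$ is non-negative on $[0,1]$ and vanishes at $a$, where its derivative is $\rho(\alpha_a+\beta_a)-1$. This derivative is non-negative if $a<1$ and non-positive if $a>0$. It is also non-negative if $a=1$, because then $t_a=0$ and $\alpha_a+\beta_a=1$, while $\rho\geq1$. So $\rho(\alpha_a+\beta_a)\geq1$, with equality unless $a=0$. Consequently,
\[
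\rho\,\ell_a(\infty)=\rho P(a)-a\rho(\alpha_a+\beta_a)=\rho P(a)-a=b(\infty).
\]
By (\ref{eq:reference}), $\tau_a=t_a+\int_{t_a}^\infty s(x)\ud x$. Lemma~\ref{lem:one} now gives the upper bound.
\end{proof}

For two agents, $b(\infty)=\frac{1}{1-\lambda}\left(1+\frac{\theta}{2-\lambda}\right)$. As $\lambda\to1$, we have $\theta\to0$, and $P(a)\to2$ uniformly in $a$ because $t_a\leq\tau_a\leq\frac{2}{1-\lambda}$. The optimal robustness is therefore $\frac{1+o(1)}{2(1-\lambda)}$. The shift cannot be dropped from the theorem. For $\lambda=1/2$, we have $b(\infty)=7/3$, $P(0)=0.9$, and $P'(0)=0.37$, so the ratio is strictly increasing at $a=0$.

\section{Optimal robustness with many bidders}\label{sec:many}

In this section, $n$ and $m$ are arbitrary and $\lambda=0$. We keep $t=1$, $\tau=1+1/e$, and $q=e^{-\tau}$, so that $M_{t,\tau}$ coincides with $\mpi$ on the exponential distribution. Writing $z_n=(1-q)^n$, we have $\alpha=1-z_n$ and $\beta=z_n/e$. By (\ref{eq:cdfs}), the benchmark and the revenue of $\mpi$ for the exponential distribution are
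\begin{align*}
B_{n,m}&=b(\infty)=\E[\max\{Z,W\}]=\int_0^1\frac{1-(1-u/e)^n(1-u)^m}{u}\ud u,\\
P_n&=\ell(\infty)=\E[\max\{Z,1/e\}]=\frac1e+\int_0^q\frac{1-(1-u)^n}{u}\ud u.
\end{align*}
We set $\rho=B_{n,m}/P_n$, so that $\Delta(\infty)=0$. The next two lemmas handle large and small truncations, respectively.

\begin{lemma}\label{lem:large}
If $n\geq2$, then $\Delta(T)\geq\min\{\Delta(\tau),\Delta(\infty)\}$ for all $T\geq\tau$.
\end{lemma}

\begin{proof}
For $x\geq0$, the function $k(x)=e^x\Pr[W>x]=\sum_{j=0}^{m-1}(1-e^{-x})^j$ is non-decreasing. Let $T>\tau$ and $u=e^{-T}$, and abbreviate $p_i=p_i(T)$. By (\ref{eq:bprime}),
\[
\frac{b'(T)}{p_2}=1+\frac{u\,p_1}{p_2}\int_0^1e^y\,k(T-y)\ud y+\frac{u\,p_0}{p_2}\,k(T).
\]
The two ratios
\[
\frac{p_2}{u\,p_1}=\frac1n\sum_{j=2}^n\binom nj\frac{u^{j-2}}{(1-u)^{j-1}}\qquad\text{and}\qquad\frac{p_2}{u\,p_0}=\sum_{j=2}^n\binom nj\frac{u^{j-1}}{(1-u)^j}
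\]
increase with $u$. So $b'(T)/p_2$ is non-decreasing in $T$. It follows that $\Delta'(T)=p_2\cdot(\rho-b'(T)/p_2)$ changes sign at most once on $(\tau,\infty)$, and only from positive to negative. Hence, $\Delta$ attains its minimum over $[\tau,\infty]$ at an endpoint.
\end{proof}

\begin{lemma}\label{lem:small}
For all $n,m\geq1$, we have $\rho\cdot(1-(1-1/e)z_n)\geq1$. If $m\geq2$ or $n\geq4$, then also $\rho\cdot(1-z_n/\tau)\geq1$.
\end{lemma}

\begin{proof}
Let $c\in\{1-1/e,1/\tau\}$; both values are below $3/4$. The inequality $\rho(1-cz_n)\geq1$ says that
\[
\Gamma_c(n,m)=\frac{B_{n,m}-P_n}{z_n}-c\cdot B_{n,m}
\]
is non-negative. We show that $\Gamma_c$ is non-decreasing in both arguments. For $m$, this holds because $B_{n,m}$ increases with $m$ and $1/z_n>c$.

For $n$, let $r(x)=\frac{1-e^{-x-1}}{1-q}$, so that $\Pr[Z\leq x]=z_n\,r(x)^n$. Then
\[
\frac{B_{n,m}-P_n}{z_n}=\int_0^\infty r(x)^n\cdot\left(\Pr[W>x]-\one\{x<1/e\}\right)\ud x.
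\]
For $x<1/e$, we have $r(x)<1$ and the second factor is non-positive, so the integrand is non-decreasing in $n$. For $x>1/e$, we have $r(x)>1$ and the second factor is at least $e^{-x}$. Thus, replacing $n$ by $n+1$ increases the integral by at least
\[
\int_{1/e}^\infty r(x)(r(x)-1)\,e^{-x}\ud x=e^{-1/e}\left(\frac\kappa2+\frac{\kappa^2}3\right)>0.69\cdot\frac{11}{54}>0.14,
\]
where $\kappa=\frac q{1-q}>\frac13$. On the other hand,
\[
B_{n+1,m}-B_{n,m}=\frac1e\int_0^1(1-u/e)^n(1-u)^m\ud u\leq\frac1{2e},
\]
and $\frac{c}{2e}<\frac3{8e}<0.14$. So $\Gamma_c$ is non-decreasing in $n$.

Three base cases remain. For $c=1-1/e$, the case $(n,m)=(1,1)$ was verified in the proof of Theorem~\ref{thm:two}. For $c=1/\tau$ and $(n,m)=(1,2)$, we have $1-z_1/\tau=P_1/\tau$, so the claim is $B_{1,2}\geq\tau$. This holds because $B_{1,2}=\frac32+\frac1{3e}$. For $c=1/\tau$ and $(n,m)=(4,1)$, we have
\[
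B_{4,1}=1+\frac2e-\frac1{e^2}+\frac1{3e^3}-\frac1{20e^4}>1.61,\qquad P_4=\frac1e+4q-3q^2+\frac{4q^3}3-\frac{q^4}4<1.22,
\]
and $1-z_4/\tau>0.77$. The claim follows from $1.61\cdot0.77>1.22$.
\end{proof}

\begin{theorem}\label{thm:many}
For all $n,m\geq1$, the robustness of $\mpi$ over MHR distributions is exactly $B_{n,m}/P_n$, and it is attained by the exponential distribution. No mechanism has smaller robustness.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(b), we only need to prove $\BF\leq\rho\cdot\PF$ for every MHR distribution. The first part of Lemma~\ref{lem:small} says that $\rho(\alpha+\beta)\geq1$. For $n=1$, Lemma~\ref{lem:one} completes the proof. For $n\geq2$, Lemmas~\ref{lem:reduction} and~\ref{lem:large} leave us to show $\Delta(T)\geq0$ for $T\in[1,\tau]$. On this interval,
\[
\ell(T)=\alpha T+\beta=T-z_n(T-1/e)\geq(1-z_n/\tau)\cdot T.
\]
If $m\geq2$ or $n\geq4$, the second part of Lemma~\ref{lem:small} gives $\rho\,\ell(T)\geq T\geq b(T)$.

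It remains to consider $m=1$ and $n\in\{2,3\}$. From $\rho(\alpha+\beta)\geq1$, we get
\[
\rho\,\ell(T)\geq\frac{\alpha T+\beta}{\alpha+\beta}=T-\frac{z_n}{e-(e-1)z_n}\cdot(T-1).
\]
The minimum in (\ref{eq:b}) is at least $1$, so
\[
b(T)\leq T-(1-1/e)^n\int_0^T(1-e^{-x})\ud x\leq T-(1-1/e)^n\cdot(T-1).
\]
For $n=2$ and $n=3$, the coefficient $\frac{z_n}{e-(e-1)z_n}$ is below $0.32$ and $0.21$, whereas $(1-1/e)^n$ is above $0.39$ and $0.25$, respectively. Hence, $\Delta(T)\geq0$ in these cases too.
\end{proof}

\section{Consistency-robustness trade-offs}\label{sec:tradeoff}

We return to two agents with MHR valuations. Now $X$ and $W$ are independent exponential variables, $Z=X-1$, and $\gamma=\frac1{2e}$. To improve on $\moc$, we distinguish two situations. If the valuations are spread out, Lemma~\ref{lem:correlation} has slack. If they are concentrated, favoring the bidder costs little under a correct prediction. Balancing the two effects gives the exponent $1/3$.

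\begin{lemma}\label{lem:trade-upper}
For every $\eps\in(0,1]$ and every MHR distribution $F$, there is a mechanism with consistency at most $1+\eps$ whose expected revenue is at least $\left(\frac1{2e}+\frac{\eps^{1/3}}{200}\right)\BF$ under every prediction.
\end{lemma}

\begin{proof}
Define
\[
\omega=\int_0^\infty g'(x)\,e^{-x}(1-e^{-x})\ud x\qquad\text{and}\qquad\delta=\min\left\{1,\sqrt{\eps\BF/\omega}\right\}.
\]
The mechanism sells to the bidder, at her critical bid, if $\Phi\geq Y$ or $Z\geq\max\{1,W-\delta\}$. Otherwise, it offers the price $Y$ to the profiled agent. This rule is monotone in the bid. By Lemma~\ref{lem:split}, the bidder wins on the union of the event $\Phi\geq Y$ and the event $C=\{1\leq Z<W\leq Z+\delta\}$. We have
\[
\Pr[C]=\int_1^\infty e^{-x-1}\cdot e^{-x}(1-e^{-\delta})\ud x=\frac{1-e^{-\delta}}{2e^3}\in\left[\frac\delta{81},\frac\delta{40}\right].
\]

Under a correct prediction, the revenue falls short of $\BF$ by $\E[\max\{Y-\Phi,0\}\cdot\one_C]$. On $C$, Lemma~\ref{lem:concave} gives $Y-\Phi\leq g(W)-g(Z)\leq\delta g'(1)$. Restricting the integral that defines $\omega$ to $[0,1]$ gives $\omega\geq g'(1)(1-1/e)^2/2\geq g'(1)/6$. The shortfall is therefore at most $6\omega\delta^2/40\leq\eps\BF/2$, and the consistency is at most $1+\eps$.

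Let $R$ be the expected payment of the bidder, which is the same under every prediction. The events $C$ and $D$ are disjoint, $\Phi\geq g(1)$ on $C$, and $\Phi\geq0$ whenever the bidder wins. So Lemma~\ref{lem:split} gives
\[
R\geq\E[g(U)\cdot\one_D]+g(1)\Pr[C]\qquad\text{and}\qquad\BF\leq R+\E[g(U)\cdot(1-\one_D)],
\]
where the second inequality also uses $R\geq\Rs$. Together, they imply
\begin{align}\label{eq:gain}
R-\gamma\BF\geq\E[g(U)\cdot(\one_D-\gamma)]+(1-\gamma)\,g(1)\Pr[C].
\end{align}
With $u=e^{-x}$, we have $\Pr[U>x,\,D]=(u-u^2/2)/e$ and $\Pr[U>x]=u+u(1-u)/e$. Since $\Pr[D]=\gamma$, the first term on the right of (\ref{eq:gain}) equals
\[
\int_0^\infty g'(x)\left(\Pr[U>x,\,D]-\gamma\Pr[U>x]\right)\ud x=\frac{1-1/e}{2e}\cdot\omega\geq\frac\omega9.
\]
By Jensen's inequality, $\BF\leq\E[g(X)+g(W)]\leq2g(1)$. So the second term is at least $(1-\gamma)\delta\BF/162\geq\delta\BF/200$. Finally, the definition of $\delta$ ensures that $\omega\geq\eps^{1/3}\BF$ or $\delta\geq\eps^{1/3}$.
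\end{proof}

\begin{lemma}\label{lem:trade-lower}
Let $\eps\in(0,1]$ and let $F=F_a$ be the exponential distribution shifted by $a=\eps^{-1/3}$. Every mechanism with consistency at most $1+\eps$ on $F$ has expected revenue at most $\left(\frac1{2e}+7\eps^{1/3}\right)\BF$ under an $\eps^{1/3}$-shifted prediction.
\end{lemma}

\begin{proof}
Let $\eta=\eps^{1/3}=1/a$. We have $\Phi=a+Z$, $Y=a+W$, and $\BF=a+1+\frac1{2e}\in[a,3a]$. Let $V$ equal $\Phi$ if the mechanism sells to the bidder, $p$ if it offers a price $p\leq Y$, and $0$ otherwise. The variable $\Lambda=\max\{\Phi,Y\}-V$ is non-negative. It depends only on the bid, the prediction, and the mechanism's randomness. Under a correct prediction, the revenue is at most $\E[V]$. Hence, $\E[\Lambda]\leq\eps\BF\leq3\eta^2$, and Markov's inequality gives $\Pr[\Lambda\geq\eta]\leq3\eta$.

Now let the prediction be $\eta$-shifted, and suppose that the item is sold and $\Lambda<\eta$. If the bidder buys, then $W<Z+\eta$. This has probability at most $\gamma+\eta$, because the density of $W$ is at most $1$. If the profiled agent buys, then $F(Y)<\eta$. Indeed, otherwise $f\leq1$ would force her valuation, and thus the price, to be at most $Y-\eta$, contradicting $\Lambda<\eta$. In total, the item is sold with probability at most $\gamma+5\eta$.

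By individual rationality, the revenue is at most the expected valuation of the agent who gets the item. Each of the two valuations exceeds $a$ by $1$ in expectation. So the revenue is at most $a(\gamma+5\eta)+2=a(\gamma+7\eta)\leq(\gamma+7\eta)\BF$.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
For one strategic bidder and one profiled agent with MHR valuations, the best robustness among mechanisms with consistency at most $1+\eps$ is $2e-\Theta(\eps^{1/3})$ as $\eps\to0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:trade-upper} and~\ref{lem:trade-lower}, its reciprocal lies between $\frac1{2e}+\frac{\eps^{1/3}}{200}$ and $\frac1{2e}+7\eps^{1/3}$.
\end{proof}

\section{Discussion}\label{sec:open}

For MHR valuations and any number of agents, we now know both the best robustness overall and the best robustness subject to consistency $1$. The first of these guarantees requires little information about $F$. The proxy in Theorem~\ref{thm:many} uses only the prices that a valuation exceeds with probabilities $e^{-1-1/e}$ and $e^{-1}$, and these probabilities do not depend on $n$ or $m$.

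Our results leave two questions about this model unanswered. We have not determined the robustness of $\mpi$ when both $n\geq2$ and $\lambda>0$. We expect a shift of the reference distribution to be the worst case there as well, but Lemma~\ref{lem:one} uses the absence of a second bid. Also, Theorem~\ref{thm:tradeoff} gives the order of the trade-off near consistency $1$, and the exact frontier between the two mechanisms is still unknown.

Finally, we have kept the rule that the seller makes at most one offer. With several profiled agents, she could instead approach them one after another. A rejected offer could then reveal that the predictions are unreliable, and it would be interesting to know how much this improves robustness.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2009)]{AGM09}
G.~Aggarwal, G.~Goel, and A.~Mehta.
Efficiency of (revenue-)optimal mechanisms.
In {\em Proceedings of EC}, 2009.

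\bibitem[Agrawal et~al.(2022)]{ABGOT22}
P.~Agrawal, E.~Balkanski, V.~Gkatzelis, T.~Ou, and X.~Tan.
Learning-augmented mechanism design: Leveraging predictions for facility location.
In {\em Proceedings of EC}, 2022.

\bibitem[Barlow and Proschan(1975)]{BP75}
R.~E. Barlow and F.~Proschan.
{\em Statistical Theory of Reliability and Life Testing}.
Holt, Rinehart and Winston, 1975.

\bibitem[Caragiannis and Kalantzis(2024)]{CK24}
I.~Caragiannis and G.~Kalantzis.
Randomized learning-augmented auctions with revenue guarantees.
In {\em Proceedings of IJCAI}, 2024.

\bibitem[Caragiannis and Kalantzis(2025)]{CK25}
I.~Caragiannis and G.~Kalantzis.
Selling an item among a strategic bidder and a profiled agent.
arXiv:2502.12313, 2025.

\bibitem[Cole and Roughgarden(2014)]{CR14}
R.~Cole and T.~Roughgarden.
The sample complexity of revenue maximization.
In {\em Proceedings of STOC}, 2014.

\bibitem[Dhangwatnotai et~al.(2010)]{DRY10}
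P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan.
Revenue maximization with a single sample.
In {\em Proceedings of EC}, 2010.

\bibitem[Kleer et~al.(2026)]{KLN26}
P.~Kleer, J.~van Leeuwaarden, and D.~Noordenbos.
Personalised versus posted pricing from samples.
arXiv:2609.28181, 2026.

\bibitem[Kleinberg and Yuan(2013)]{KY13}
R.~Kleinberg and Y.~Yuan.
On the ratio of revenue to welfare in single-parameter mechanism design.
In {\em Proceedings of EC}, 2013.

\bibitem[Lobel et~al.(2025)]{LMM25}
I.~Lobel, H.~Moreira, and O.~Mouchtaki.
Randomly wrong signals: Bayesian auction design with ML predictions.
arXiv:2502.08792, 2025.

\bibitem[Lykouris and Vassilvitskii(2021)]{LV21}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
{\em Journal of the ACM}, 68(4), 2021.

\bibitem[Myerson(1981)]{Mye81}
R.~B. Myerson.
Optimal auction design.
{\em Mathematics of Operations Research}, 6(1):58--73, 1981.

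\bibitem[Schweizer and Szech(2019)]{SS19}
N.~Schweizer and N.~Szech.
Performance bounds for optimal sales mechanisms beyond the monotone hazard rate condition.
{\em Journal of Mathematical Economics}, 82, 2019.

\bibitem[Sundar et~al.(2026)]{SSPS26}
M.~Sundar, A.~Sun, S.~Prasad, and D.~Sharma.
Auctions with price predictions.
arXiv:2609.38554, 2026.

\bibitem[Tang et~al.(2026)]{TTW26}
Z.~G. Tang, Y.~Tao, and S.~Wang.
Optimal pricing with unreliable signals.
arXiv:2604.02758, 2026.

\bibitem[Xu and Lu(2022)]{XL22}
C.~Xu and P.~Lu.
Mechanism design with predictions.
In {\em Proceedings of IJCAI}, 2022.

\end{thebibliography}

\end{document}
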